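\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\eg}{\varepsilon}
\newcommand{\dg}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\cG}{\mathcal G}
\newcommand{\convd}{\stackrel{d}{\to}}
\newcommand{\convP}{\stackrel{P}{\to}}

\begin{document}

\title{A short proof of the consistency of long--run variance
estimators for functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Horv\'ath, Kokoszka and Reeder stated that the sample mean of an
$L^2$--$m$--approximable functional time series is asymptotically
normal, and that kernel estimators of its long--run covariance are
consistent, assuming only two moments and a bandwidth of order $o(N)$.
We derive the consistency theorem from the ergodic theorem and one
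elementary second moment inequality, with no approximation by
$m$--dependent sequences. The argument gives convergence in mean and
applies to a larger class of weights. One of the original assumptions
is shown to be redundant. The normal approximation is deduced
directly from the central limit theorem for independent curves.
\end{abstract}

\section{Introduction}\label{s:I}

Curves recorded one after another are usually dependent, and the
variability of their average is then described by the long--run
covariance kernel. Inference on the mean curve rests on two theorems
of Horv\'ath, Kokoszka and Reeder (2013), henceforth HKR: a central
limit theorem, and the consistency of a kernel estimator of the
long--run covariance. The second is the main and more difficult
result. The estimator is quadratic in data that have only two
moments, so its variance may be infinite, and it may involve nearly as
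many lags as there are observations. This paper gives short proofs of
both theorems under the original assumptions.

The consistency argument of HKR replaces the series by an
$m$--dependent one and counts the nonvanishing fourth order
expectations for that series. It then compares the two estimators,
separately at lags below and above $m$, and lets $N\to\infty$ and
$m\to\infty$. The comparison uses an additional rate condition,
(\ref{e:extra}) below, which still appears in recent work, e.g.\ in
Kirch, Rano\v{s}ov\'a and Wendler (2026, Appendix A.2). It also
produces a sum, over the lags above $m$, of products of independent
factors, for which no estimate is supplied. These comments and our
references to theorem numbers concern arXiv:1105.0019. We have not
examined the journal version or the book treatments of Horv\'ath and
Kokoszka (2012) and Horv\'ath and Rice (2024).

The other approaches known to us do not cover the theorem as stated.
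H\"ormann and Kokoszka (2010) treat finite dimensional projections
under a fourth order condition, with a bandwidth of order
$o(N^{1/2})$. Berkes, Horv\'ath and Rice (2016) and van Delft (2020)
obtain finer results, including asymptotic normality of the estimator,
by $m$--dependent and martingale approximations, but need at least
four moments. In finite dimensions, de Jong and Davidson (2000) and
Liu and Wu (2010) prove consistency under low moments for weight
functions with an integrable Fourier transform, a property which the
continuous weight functions of HKR need not have. The central limit
theorem has been extended to an invariance principle by Jirak (2013),
and to Fourier transforms by Cerovecki and H\"ormann (2017), who use a
martingale approximation and a tightness argument.

Our consistency proof splits the later factor of each lagged product
in two. One part is its conditional expectation given the innovations
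that arrive after the earlier factor, and the other is the residual.
The residuals are summable over the lags, so the ergodic theorem can
be applied one lag at a time. The conditional expectations are
independent of the earlier factor, so their contribution has a finite
variance. Two applications of Lemma~\ref{l:key} show that this
variance tends to zero. No auxiliary process, iterated limit,
truncation or counting of fourth order terms is involved.

Several ingredients are old. The splitting, with a coupled copy in
place of the conditional expectation, occurs in Lemma 4.1 of H\"ormann
and Kokoszka (2010) and in HKR, and we treat the centering by the
sample mean as HKR do. Conditioning on finitely many innovations is a
classical device, see Billingsley (1968, Section 21), and so is
Bernstein's method of blocks, a form of which we use for the normal
approximation. Viewing a quadratic form as a linear form with random
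coefficients is standard in martingale arguments such as those of Liu
and Wu (2010) and van Delft (2020). What appears to be new is the
observation that the usual variance bound for linear forms holds, with
the same proof, for coefficients depending on future innovations, and
that this suffices for consistency.

Section~\ref{ss:dep} sets up the dependence condition. The two
theorems are stated in Section~\ref{s:na}, and their use in the two
sample problem is recalled in Section~\ref{s:te}. Sections
\ref{s:p-na} and \ref{s:p-te} contain the proofs.

\subsection{Approximable series and conditional expectations}
\label{ss:dep}

Let $H=L^2([0,1])$. We write $|\cdot|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of
$\mathbb R$, $H$ or $L^2([0,1]^2)$, and $\|Y\|_p=(E|Y|^p)^{1/p}$. For
$x,y\in H$, put $(x\otimes y)(t,s)=x(t)y(s)$. If $x$ is a number,
$x\otimes y$ means $xy$. The transpose of a kernel $g$ is
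$g^\top(t,s)=g(s,t)$. Since $|x\otimes y|=|x||y|$,
\begin{equation}\label{e:prod}
\begin{aligned}
\|U\otimes V\|_1&\le\|U\|_2\|V\|_2&&\text{for all }U,V,\\
\|U\otimes V\|_2&=\|U\|_2\|V\|_2&&\text{for independent }U,V.
\end{aligned}
\end{equation}

Let $\dg_i$, $i\in\mathbb Z$, be iid elements of a measurable space
$S$, let $f:S^\infty\to H$ be measurable, and suppose that
\begin{equation}\label{e:shift}
\eg_i=f(\dg_i,\dg_{i-1},\ldots),\qquad E\eg_0=0,\qquad
\|\eg_0\|_2<\infty.
\end{equation}
Define $\eg_{i,m}$ by the same formula, with
$\dg_{i-m},\dg_{i-m-1},\ldots$ replaced by independent copies. The
series is $L^2$--$m$--approximable if
\begin{equation}\label{e:app}
\sum_{m\ge1}\|\eg_0-\eg_{0,m}\|_2<\infty.
\end{equation}

It is convenient to restate (\ref{e:app}) in terms of
\[
\cG_k=\sigma(\dg_{k+1},\dg_{k+2},\ldots),\qquad
P_kY=E[Y\mid\cG_k],\qquad Q_kY=Y-P_kY.
\]
The operators $P_k$ and $Q_k$ are orthogonal projections for the inner
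product $E\langle\cdot,\cdot\rangle$. If $k\le l$, then
$\cG_l\subset\cG_k$, so $Q_kQ_l=Q_k$. By Fubini's theorem,
$P_k\eg_{k+m}$ is obtained by integrating out
$\dg_k,\dg_{k-1},\ldots$ in (\ref{e:shift}). It is therefore a
function of $\dg_{k+1},\ldots,\dg_{k+m}$, the same function for every
$k$, and $P_k\eg_k=0$. Set
\[
\nu_m=\|Q_k\eg_{k+m}\|_2,\qquad m\ge0,
\]
so that $\nu_0=\|\eg_0\|_2$. Given $\cG_{-m}$, the curves $\eg_0$ and
$\eg_{0,m}$ are independent and identically distributed. Hence
$\|\eg_0-\eg_{0,m}\|_2^2=2\nu_m^2$, and (\ref{e:app}) says precisely
that
\[
A:=\sum_{m\ge0}\nu_m<\infty.
\]

For their consistency theorem, HKR also assume that
\begin{equation}\label{e:extra}
m\|\eg_0-\eg_{0,m}\|_2\to0,\qquad m\to\infty.
\end{equation}
We will not use (\ref{e:extra}). It follows in any case from
(\ref{e:app}), because $\nu_m=\|Q_{-m}\eg_0\|_2$ is nonincreasing, and
so $m\nu_m\le2\sum_{j\ge m/2}\nu_j\to0$.

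\section{Normal approximation and estimation of the long--run
variance}\label{s:na}

The two theorems of this section are numbered as in HKR. Put
$S_N=\eg_1+\cdots+\eg_N$, with $S_0=0$, and
\begin{equation}\label{e:c}
\ga_i=E[\eg_i\otimes\eg_0],\qquad
c=\ga_0+\sum_{i\ge1}(\ga_i+\ga_i^\top).
\end{equation}

\begin{Theorem}\label{t:clt}
Assume (\ref{e:shift}) and (\ref{e:app}). Then the series in
(\ref{e:c}) converges absolutely in $L^2([0,1]^2)$, and
$N^{-1/2}S_N\convd Z$ in $H$, where $Z$ is a centered Gaussian element
with covariance kernel $c$.
\end{Theorem}

Suppose now that we observe $X_k=\mu+\eg_k$, $1\le k\le N$, where
$\mu\in H$ is unknown, and let $\bar X_N$ be the sample mean. Given
nonrandom real weights $w_i=w_i(N)$, define
\begin{gather*}
\hat\ga_i=\frac1N\sum_{k=1}^{N-i}
(X_{k+i}-\bar X_N)\otimes(X_k-\bar X_N),\qquad 0\le i<N,\\
\hat c_N=\hat\ga_0+\sum_{i=1}^{N-1}w_i(\hat\ga_i+\hat\ga_i^\top).
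\end{gather*}
We require that, as $N\to\infty$,
\begin{equation}\label{e:w}
\sup_{i,N}|w_i|<\infty,\qquad
w_i\to1\ \text{ for each }i\ge1,\qquad
\frac1N\sum_{i=1}^{N-1}w_i^2\to0.
\end{equation}
HKR take $w_i=K(i/h)$, where $K$ is continuous, bounded and compactly
supported, $K(0)=1$, $h\to\infty$ and $h/N\to0$. Such weights are
bounded, tend to 1, and vanish for all but $O(h)$ lags, so they
satisfy (\ref{e:w}).

\begin{Theorem}\label{t:main}
Assume (\ref{e:shift}), (\ref{e:app}) and (\ref{e:w}). Then
$E|\hat c_N-c|\to0$. In particular,
\[
\iint\bigl(\hat c_N(t,s)-c(t,s)\bigr)^2\,dt\,ds\convP0.
\]
\end{Theorem}

\section{Comparing two mean functions}\label{s:te}

Let $X_j^*=\mu^*+\eg_j^*$, $1\le j\le M$, be a second sample,
independent of the first, and mark all quantities derived from it with
an asterisk. With $\hat\theta=N/(N+M)$, set
\[
U_{N,M}=\frac{NM}{N+M}\,|\bar X_N-\bar X_M^*|^2,\qquad
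\hat d_{N,M}=(1-\hat\theta)\hat c_N+\hat\theta\hat c_M^*.
\]
HKR reject the hypothesis $\mu=\mu^*$ for large values of $U_{N,M}$,
and obtain critical values from $\hat d_{N,M}$. The next statement
collects their Theorems 3.1, 3.2 and 3.5, which follow from
Section~\ref{s:na} by their arguments.

\begin{Theorem}\label{t:two}
Suppose that both error sequences satisfy (\ref{e:shift}) and
(\ref{e:app}), both sets of weights satisfy (\ref{e:w}),
$\min(N,M)\to\infty$ and $\hat\theta\to\theta$. Put
$d=(1-\theta)c+\theta c^*$. Then
\[
E|\hat d_{N,M}-d|\to0\qquad\text{and}\qquad
\frac{N+M}{NM}\,U_{N,M}\convP|\mu-\mu^*|^2.
\]
If $\mu=\mu^*$, then $U_{N,M}\convd|\Gamma|^2$, where $\Gamma$ is a
centered Gaussian element of $H$ with covariance kernel $d$.
\end{Theorem}

\section{Proofs of the theorems of Section \ref{s:na}}\label{s:p-na}

We use three textbook facts about random elements of a separable
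Hilbert space. Theorem~\ref{t:main} needs only the first.

\begin{enumerate}
\item[(a)] \emph{Mean ergodic theorem.} If
$U_k=g(\dg_k,\dg_{k-1},\ldots)$ and $\|U_0\|_1<\infty$, then
$\|n^{-1}\sum_{k=1}^nU_k-EU_0\|_1\to0$. This follows from the scalar
theorem on approximating $U_0$ in $\|\cdot\|_1$ by a finite
dimensional projection.
\item[(b)] \emph{Central limit theorem.} If $\xi_0,\xi_1,\ldots$ are
iid, centered and square integrable, then $n^{-1/2}\sum_{r<n}\xi_r$
converges in distribution to a centered Gaussian element with the
covariance of $\xi_0$ (Bosq, 2000, Chapter 2).
\item[(c)] \emph{Bounded Lipschitz metric.} Let
$\beta(Y,Y')=\sup|E\phi(Y)-E\phi(Y')|$, the supremum being over real
functions with $\sup|\phi|+\mathrm{Lip}(\phi)\le1$. This is a complete
metric on distributions, and it metrizes weak convergence (Dudley,
2002, Sections 11.3 and 11.5). Clearly $\beta(Y,Y')\le\|Y-Y'\|_2$.
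\end{enumerate}

Since $P_0\eg_i$ is independent of the centered curve $\eg_0$,
(\ref{e:prod}) gives
\begin{equation}\label{e:ga}
\ga_i=E[(Q_0\eg_i)\otimes\eg_0],\qquad
|\ga_i|\le\|(Q_0\eg_i)\otimes\eg_0\|_1\le\nu_0\nu_i.
\end{equation}
Thus the series (\ref{e:c}) converges absolutely. Apart from this
remark, the proofs of the two theorems are independent of each other.

\begin{proof}[{\sc Proof of Theorem \ref{t:clt}}]
Fix a block length $b\ge1$ and let
\[
\xi_r=P_{rb}(\eg_{rb+1}+\cdots+\eg_{rb+b}),\qquad r\ge0.
\]
Each $\xi_r$ is the same function of
$\dg_{rb+1},\ldots,\dg_{rb+b}$, so the $\xi_r$ are iid. They are also
centered and square integrable. If $j'$ denotes the largest multiple
of $b$ strictly below $j$, then
$S_{nb}-\sum_{r<n}\xi_r=\sum_{j=1}^{nb}Q_{j'}\eg_j$. For $j\le l$ we
have $Q_{j'}Q_{l'}=Q_{j'}$, and so
\[
|E\langle Q_{j'}\eg_j,Q_{l'}\eg_l\rangle|
=|E\langle Q_{j'}\eg_j,Q_{j'}\eg_l\rangle|
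\le\nu_{j-j'}\,\nu_{l-j'}.
\]
Summing over $l\ge j$, and then over $j$ in each of the $n$ blocks, we
get
\[
\Bigl\|S_{nb}-\sum_{r<n}\xi_r\Bigr\|_2^2\le2nA^2.
\]
Take $n=\lfloor N/b\rfloor$, so that $\|S_N-S_{nb}\|_2\le b\nu_0$. By
(b), $N^{-1/2}\sum_{r<n}\xi_r\convd Z_b$, where $Z_b$ is centered
Gaussian with the covariance of $b^{-1/2}\xi_0$. Therefore
\[
\limsup_{N\to\infty}\beta(N^{-1/2}S_N,Z_b)\le A(2/b)^{1/2}.
\]
As $b$ is arbitrary, the distributions of $N^{-1/2}S_N$ form a Cauchy
sequence. By (c), $N^{-1/2}S_N\convd Z$ for some $Z$, and the last
display shows that $Z_b\convd Z$ as $b\to\infty$.

To identify $Z$, note that $\|S_b-\xi_0\|_2=\|Q_0S_b\|_2\le A$, while
(\ref{e:ga}) yields
\[
\frac1bE[S_b\otimes S_b]
=\ga_0+\sum_{i=1}^{b-1}\Bigl(1-\frac ib\Bigr)(\ga_i+\ga_i^\top)\to c.
\]
For every $x\in H$, the variance $b^{-1}E\langle\xi_0,x\rangle^2$ of
$\langle Z_b,x\rangle$ thus tends to $\langle c,x\otimes x\rangle$.
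Hence $\langle Z,x\rangle$ is centered normal with this variance.
\end{proof}

The proof of Theorem~\ref{t:main} rests on the following inequality.

\begin{Lemma}\label{l:key}
Let $V_1,\ldots,V_N$ be square integrable, and either all real or all
$H$--valued. If $V_k$ is $\cG_k$--measurable for every $k$, then
\[
\Bigl\|\sum_{k=1}^NV_k\otimes\eg_k\Bigr\|_2^2
\le2A^2\sum_{k=1}^N\|V_k\|_2^2.
\]
\end{Lemma}

\begin{proof}[{\sc Proof}]
Put $Y_k=V_k\otimes\eg_k$ and $v_k=\|V_k\|_2$. Let $k\le l$. Since
$V_l$ is $\cG_k$--measurable,
\[
Q_kY_l=V_l\otimes Q_k\eg_l,\qquad\text{and in particular}\qquad
Q_kY_k=Y_k.
\]
The factor $Q_k\eg_l$ is a function of $\dg_l,\dg_{l-1},\ldots$, so it
is independent of $V_l$. By (\ref{e:prod}),
$\|Q_kY_l\|_2=\nu_{l-k}v_l$, and in particular
$\|Y_k\|_2=\nu_0v_k<\infty$. As $Q_k$ is an orthogonal projection,
\[
|E\langle Y_k,Y_l\rangle|=|E\langle Y_k,Q_kY_l\rangle|
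\le\nu_0\nu_{l-k}v_kv_l.
\]
Using $v_kv_l\le(v_k^2+v_l^2)/2$, we conclude that
\[
\Bigl\|\sum_kY_k\Bigr\|_2^2\le\nu_0\sum_{k,l}\nu_{|l-k|}v_k^2
\le2A^2\sum_kv_k^2.\qedhere
\]
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:main}}]
Put $w_0=1/2$ and $\rho_N^2=N^{-1}\sum_{i=0}^{N-1}w_i^2$. By
(\ref{e:w}), $\rho_N\to0$. It is enough to show that
\begin{equation}\label{e:half}
\sum_{i=0}^{N-1}w_i\hat\ga_i\ \longrightarrow\
\frac{\ga_0}2+\sum_{i\ge1}\ga_i\qquad\text{in }\|\cdot\|_1,
\end{equation}
because adding to each side its transpose gives $\hat c_N$ and $c$.
Substitute $X_k-\bar X_N=\eg_k-S_N/N$ in $\hat\ga_i$, and use
$P_k+Q_k=I$. This gives $\hat\ga_i=q_i+p_i+r_i$, where
\begin{gather*}
q_i=\frac1N\sum_{k=1}^{N-i}(Q_k\eg_{k+i})\otimes\eg_k,\qquad
p_i=\frac1N\sum_{k=1}^{N-i}(P_k\eg_{k+i})\otimes\eg_k,\\
r_i=\frac1{N^2}\Bigl[\Bigl(1-\frac iN\Bigr)S_N\otimes S_N
-(S_N-S_i)\otimes S_N-S_N\otimes S_{N-i}\Bigr].
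\end{gather*}

\emph{The $q_i$ produce the limit.} By (a) and (\ref{e:ga}),
$\|q_i-\ga_i\|_1\to0$ for each fixed $i$, and both $\|q_i\|_1$ and
$|\ga_i|$ are at most $\nu_0\nu_i$. Set $w_iq_i=0$ for $i\ge N$. The
weights are bounded and the $\nu_i$ are summable, so dominated
convergence gives
\[
\tfrac12\|q_0-\ga_0\|_1+\sum_{i\ge1}\|w_iq_i-\ga_i\|_1\to0.
\]

\emph{The $p_i$ are negligible.} Summing first over $i$, we have
\[
\sum_{i=0}^{N-1}w_ip_i=\frac1N\sum_{k=1}^NV_k\otimes\eg_k,
\qquad\text{where}\quad V_k=P_k\sum_{i=0}^{N-k}w_i\eg_{k+i}.
\]
Since $P_k$ is a contraction, Lemma~\ref{l:key} with constant
coefficients shows that $\|V_k\|_2^2\le2A^2N\rho_N^2$. Since $V_k$ is
$\cG_k$--measurable, the lemma applies a second time and gives
\[
\Bigl\|\sum_{i=0}^{N-1}w_ip_i\Bigr\|_2^2
\le\frac{2A^2}{N^2}\sum_{k=1}^N\|V_k\|_2^2\le4A^4\rho_N^2\to0.
\]

\emph{The $r_i$ are negligible.} By Lemma~\ref{l:key}, each of $S_N$,
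$S_N-S_i$ and $S_{N-i}$ has second moment at most $2A^2N$. Hence
$\|r_i\|_1\le6A^2/N$ by (\ref{e:prod}), and the Cauchy--Schwarz
inequality yields
\[
\Bigl\|\sum_{i=0}^{N-1}w_ir_i\Bigr\|_1
\le\frac{6A^2}N\sum_{i=0}^{N-1}|w_i|\le6A^2\rho_N\to0.
\]
The three estimates prove (\ref{e:half}).
\end{proof}

\section{Proof of the theorem of Section \ref{s:te}}\label{s:p-te}

\begin{proof}[{\sc Proof of Theorem \ref{t:two}}]
The convergence of $\hat d_{N,M}$ follows by applying
Theorem~\ref{t:main} to each sample. By Theorem~\ref{t:clt},
$\bar X_N-\bar X_M^*\convP\mu-\mu^*$, which gives the second claim. If
$\mu=\mu^*$, then
\[
U_{N,M}=\bigl|(1-\hat\theta)^{1/2}N^{-1/2}S_N
-\hat\theta^{1/2}M^{-1/2}S_M^*\bigr|^2.
\]
By Theorem~\ref{t:clt}, the two normalized sums converge jointly to
independent Gaussian elements $Z$ and $Z^*$. The continuous mapping
theorem gives the last claim, with
$\Gamma=(1-\theta)^{1/2}Z-\theta^{1/2}Z^*$.
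\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Berkes, I., Horv\'ath, L. and Rice, G. (2016). On the asymptotic
normality of kernel estimators of the long run covariance of
functional time series. \emph{J. Multivariate Anal.} \textbf{144},
150--175. arXiv:1503.00741.

\item Billingsley, P. (1968). \emph{Convergence of Probability
Measures}. Wiley.

\item Bosq, D. (2000). \emph{Linear Processes in Function Spaces}.
Springer.

\item Cerovecki, C. and H\"ormann, S. (2017). On the CLT for discrete
Fourier transforms of functional time series. \emph{J. Multivariate
Anal.} \textbf{154}, 282--295. arXiv:1506.00970.

\item de Jong, R. M. and Davidson, J. (2000). Consistency of kernel
estimators of heteroscedastic and autocorrelated covariance matrices.
\emph{Econometrica} \textbf{68}, 407--423.

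\item Dudley, R. M. (2002). \emph{Real Analysis and Probability}.
Cambridge University Press.

\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent
functional data. \emph{Ann. Statist.} \textbf{38}, 1845--1884.

\item Horv\'ath, L. and Kokoszka, P. (2012). \emph{Inference for
Functional Data with Applications}. Springer.

\item Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013). Estimation of
the mean of functional time series and a two-sample problem.
\emph{J. R. Stat. Soc. Ser. B} \textbf{75}, 103--122. arXiv:1105.0019.

\item Horv\'ath, L. and Rice, G. (2024). \emph{Change Point Analysis
for Time Series}. Springer.

\item Jirak, M. (2013). On weak invariance principles for sums of
dependent random functionals. \emph{Statist. Probab. Lett.}
\textbf{83}, 2291--2296.

\item Kirch, C., Rano\v{s}ov\'a, H. and Wendler, M. (2026). Fully
functional weighted testing for abrupt and gradual location changes in
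functional time series. arXiv:2601.16058.

\item Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density
estimates. \emph{Econometric Theory} \textbf{26}, 1218--1245.

\item van Delft, A. (2020). A note on quadratic forms of stationary
functional time series under mild conditions. \emph{Stochastic
Process. Appl.} \textbf{130}, 4206--4251. arXiv:1905.13186.

\end{list}

\end{document}
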